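\documentclass{article}
\title{A SHORT PROOF OF THE ENVELOPE INEQUALITY FOR GENERATING
RANDOM $U(1)$ VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the inequality on which the $U(1)$ random number
generator of Hattori and Nakajima rests.
It uses one differentiation formula and the second derivative test at a minimum.
The inequality is obtained under weaker hypotheses than the original ones.
These include the Cauchy limit, and also a range of high temperatures where
the generator is used but the original hypotheses fail.
\end{abstract}

\section{Introduction.} \label{s1}

A heat bath update in a $U(1)$ lattice gauge theory or spin system requires a
random angle with density proportional to $\exp(a\cos\theta)$.
The parameter $a$ depends on the neighboring variables and changes at every
update, so a generator has to work for all $a>0$.

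Hattori and Nakajima \cite{HN} constructed such a generator by the rejection
method, with a trial density proportional to $1/(\cosh\alpha\theta+\beta)$.
It is exact provided that the trial density, scaled to agree with the target at
$\theta=0$, lies above the target everywhere.
Their main theorem, the Proposition in appendix~B of \cite{HN}, reduces this to
three conditions at the points $\theta=0$ and $\theta=\pi$.

Our purpose is to give a simpler proof of that theorem.
The original proof studies the logarithm of the ratio of the two densities.
We study the difference of their reciprocals.
The operator $d^2/d\theta^2-\alpha^2$ removes the hyperbolic cosine from this
difference, and what remains is a function with a single peak.

Section~\ref{s2} fixes the notation.
Section~\ref{s3} states the Proposition and derives it in two lines from a
stronger Theorem, which is proved in appendix~\ref{sa}.
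These two places contain the whole proof.
Section~\ref{s4} applies the Theorem to the algorithms of \cite{HN}, and
section~\ref{s5} compares our argument with earlier work.

\section{Rejection method and the envelope inequality.} \label{s2}

The target density is $f_a(\theta)=N_a\exp(a\cos\theta)$ on $[-\pi,\pi]$, where
$a>0$ and $N_a$ normalizes the integral.
For $\alpha>0$ put
\[
C_\alpha(\theta)=\frac{\cosh\alpha\theta-1}{\alpha^2}\,,\qquad
S_\alpha(\theta)=\frac{\sinh\alpha\theta}{\alpha}\,,
\]
and put $C_0(\theta)=\theta^2/2$, $S_0(\theta)=\theta$.
We take the trial density
\[
\tilde f(\theta)=\frac{\tilde f(0)}{1+\lambda\,C_\alpha(\theta)}\,,\qquad
\alpha\ge0\,,\ \lambda>0\,.
\]
For $\alpha=0$ this is a truncated Cauchy density.
For $\alpha>0$ it is proportional to $1/(\cosh\alpha\theta+\beta)$, where
$\beta>-1$ is related to $\lambda$ by
\begin{equation} \label{lam}
\lambda=\frac{\alpha^2}{1+\beta}\,.
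\end{equation}
Define the even function
\begin{equation} \label{G}
G(\theta)=1-\cos\theta-\frac1a\log\bigl(1+\lambda\,C_\alpha(\theta)\bigr)\,,
\end{equation}
which vanishes at $\theta=0$.

One trial consists of drawing $\theta$ from $\tilde f$ and an independent uniform
number $\omega$ from $[0,1)$, and accepting $\theta$ if
$\omega\le e^{-aG(\theta)}$.
The accepted angles have density proportional to $\tilde f\min\{1,e^{-aG}\}$.
Since $\tilde f e^{-aG}$ is a constant multiple of $f_a$, they have density $f_a$
whenever the {\it envelope inequality}
\begin{equation} \label{env}
G(\theta)\ge0\,,\qquad -\pi\le\theta\le\pi\,,
\end{equation}
holds.
The question is which parameters satisfy (\ref{env}).

\section{Conditions on the parameters.} \label{s3}

The answer given in \cite{HN} is the following.

\medskip\noindent
{\bf Proposition} (Hattori and Nakajima){\bf .}
{\it Let $a>0$, $\alpha>0$, $\beta>-1$, and define $G$ by (\ref{lam}) and
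(\ref{G}). The inequality (\ref{env}) holds if}
\begin{eqnarray}
G''(0)&=&1-\frac{\alpha^2}{a(1+\beta)}\ \ge\ 0\,, \label{c1}\\
G^{(4)}(0)&=&-1-\frac{\alpha^4(\beta-2)}{a(1+\beta)^2}\ \ge\ 0\,, \label{c2}\\
G(\pi)&=&2-\frac1a\log\frac{\cosh\pi\alpha+\beta}{1+\beta}\ \ge\ 0\,. \label{c3}
\end{eqnarray}

\medskip
We prove somewhat more.

\medskip\noindent
{\bf Theorem.}
{\it Let $0<\lambda\le a$ and $\alpha\ge0$, and suppose that}
\begin{equation} \label{hyp}
\alpha^2\le 3a-1\qquad\mbox{\it or}\qquad a\le 3/2\,.
\end{equation}
{\it If $G(\pi)\ge0$, then $G(\theta)>0$ for $0<|\theta|<\pi$.
In particular, (\ref{env}) holds.}

\medskip
The Proposition follows at once.
In terms of $\lambda$, condition (\ref{c1}) reads $\lambda\le a$, and (\ref{c2})
reads $3\lambda^2-\alpha^2\lambda-a\ge0$.
Together they give
\begin{equation} \label{red}
\alpha^2\le 3\lambda-\frac a\lambda\le 3a-1\,,
\end{equation}
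so the Theorem applies.

Note that $\lambda\le a$ and $G(\pi)\ge0$ are also necessary for (\ref{env}),
because $G(0)=G'(0)=0$ and $G''(0)=1-\lambda/a$.
Thus, for given $a$ and $\alpha$ satisfying (\ref{hyp}), the envelope inequality
holds if and only if
\begin{equation} \label{best}
\lambda\le\min\left\{a\,,\ \frac{e^{2a}-1}{C_\alpha(\pi)}\right\}.
\end{equation}

\section{Correctness of the algorithms.} \label{s4}

Two choices of the parameters are made in \cite{HN}.
We check that both satisfy (\ref{hyp}) and (\ref{best}), and hence produce the
density $f_a$, for every $a>0$.

The `proposed cosh' method uses an explicit function $\alpha=\alpha(a)$ with
$0<\alpha^2<2a$, together with
\[
1+\beta=\max\left\{\frac{\alpha^2}{a}\,,\
\frac{\cosh\pi\alpha-1}{e^{2a}-1}\right\}.
\]
This is the case of equality in (\ref{best}).
Condition (\ref{hyp}) holds too, since $2a\le3a-1$ for $a\ge1$, while the second
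alternative covers $a<1$.

In section~4 of \cite{HN} this method is justified by the assertion that its
parameters satisfy (\ref{c1})--(\ref{c3}).
By (\ref{red}), that cannot be true for $a\le1/3$.
The method is nevertheless correct there, as we have just seen.

To describe the `optimized cosh' method, put $E(a)=(e^{2a}-1)/a$.
Define $a^*$ by $E(a^*)=\pi^2/2$, and define $a^o>a^*$ as the solution of
$E(a)=C_{\sqrt{3a-1}}(\pi)$.
The parameters are
\begin{enumerate}
\item $\alpha=0$ and $\lambda=2(e^{2a}-1)/\pi^2$, for $0<a\le a^*$;
\item $C_\alpha(\pi)=E(a)$ and $\lambda=a$, for $a^*<a<a^o$;
\item $\alpha^2=3a-1$ and $\lambda=a$, for $a\ge a^o$.
\end{enumerate}
In appendix~\ref{sb} we verify that $a^*$ and $a^o$ are well defined, and that
(\ref{hyp}) and (\ref{best}) hold in all three ranges.

\section{Concluding remarks.} \label{s5}

We have proved the Proposition of \cite{HN} in full, and extended it to cover
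both algorithms at all temperatures.
The numerical acceptance rates, the timings and the discussion of optimality in
\cite{HN} are separate matters, which we have not treated.

The only earlier proof known to us is the original one, and we owe to it the idea
of applying a differential operator with constant coefficients so that a sign is
decided by a quadratic polynomial.
There the operator is chosen to remove $\cos\theta$ from $G$.
One computes $G'+G'''$, which is $\sinh\alpha\theta$ times a rational function of
$\cosh\alpha\theta$, and views $G'$ as a forced harmonic oscillator.
The parameter domain is divided into two parts to accommodate a borderline case,
and a valley of $G$ is excluded by a continuity argument in which $a$ is deformed
to infinity.
In appendix~\ref{sa} we exponentiate first and remove $\cosh\alpha\theta$ instead.
No denominators appear, the parameters stay fixed, and the borderline case needs
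no attention.
The deformation is replaced by a look at one minimum point, which is the standard
device of the one-dimensional maximum principle \cite{PW}.

Other generators for the same distribution use other envelopes.
Best and Fisher \cite{BF} use a wrapped Cauchy density.
For the related sampler of Ulrich and Wood on spheres, Power \cite{P} has proved
that the acceptance rate is at least $\sqrt{e/(2\pi)}$ for all dimensions and
concentrations.
Neither paper concerns the inequality (\ref{env}).
A numerical comparison of several generators, including that of \cite{HN}, is
given in \cite{L}.

\appendix
\section{} \label{sa}

Here we prove the Theorem of section~\ref{s3}.

\medskip\noindent
{\bf Proof of the Theorem.}
By evenness we may work on $[0,\pi]$. Put
\[
u=1-\cos\theta\,,\qquad W=e^{au}-1-\lambda\,C_\alpha\,,\qquad F=W''-\alpha^2W\,,
\]
where primes denote derivatives in $\theta$.
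The function $W$ has the same sign as $G$, and $W(0)=W'(0)=0$, $W(\pi)\ge0$.

\medskip\noindent
{\bf Step 1.}
From $u''=1-u$, $(u')^2=u(2-u)$ and $C_\alpha''-\alpha^2C_\alpha=1$ we get
\[
F=e^{au}\left\{a(1-u)+a^2u(2-u)-\alpha^2\right\}+\alpha^2-\lambda\,.
\]
Hence $F(0)=a-\lambda\ge0$, and
\[
F'=a\,e^{au}\,q(u)\,\sin\theta\,,\qquad
q(u)=(3a-1-\alpha^2)+a(2a-3)\,u-a^2u^2\,.
\]
By (\ref{hyp}), either $q(u)/u$ or $q(u)$ is strictly decreasing for $u>0$.
As $u$ increases with $\theta$, it follows that on $[0,\pi]$ the function $F$
first strictly increases and then strictly decreases, where either stage may be
absent.

\medskip\noindent
{\bf Step 2.}
Suppose that $W\le0$ somewhere in $(0,\pi)$.
Then $W$ attains its minimum over $[0,\pi]$ at an interior point $t$, where
$W(t)\le0\le W''(t)$.
Thus $F(t)\ge0$.
Since also $F(0)\ge0$, Step~1 gives $F>0$ on $(0,t)$.
Integrating by parts twice, and using $S_\alpha''=\alpha^2S_\alpha$ and
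$W(0)=W'(0)=0$, we obtain
\[
W(t)=\int_0^t S_\alpha(t-\theta)\,F(\theta)\,d\theta>0\,,
\]
a contradiction.
Therefore $W>0$, and so $G>0$, on $(0,\pi)$. \hfill Q.E.D.

\section{} \label{sb}

Here we check the parameters of the `optimized cosh' method in section~\ref{s4}.
This is not needed for the Proposition or the Theorem.

We use the formulae
\[
E(a)=\int_0^2e^{as}\,ds\,,\qquad
C_\alpha(\pi)=\frac{\pi^2}{2}\prod_{n=1}^\infty
\left(1+\frac{\alpha^2}{4n^2}\right)^2 ,
\]
the second of which is Euler's product for $\sinh(\pi\alpha/2)$.
They show that $\log E$ is strictly increasing and convex in $a$, and that
$\log C_\alpha(\pi)$ is strictly increasing, unbounded and concave in $\alpha^2$.
Since $E(1/3)<\pi^2/2<E(1)$, the constant $a^*$ is well defined and lies in
$(1/3,1)$.
The function
\[
\psi(a)=\log E(a)-\log C_{\sqrt{3a-1}}(\pi)\,,\qquad a\ge a^*\,,
\]
is convex, is negative at $a^*$, and equals $2a-O(\sqrt a)$ for large $a$.
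It therefore has exactly one zero $a^o$, and is negative before $a^o$ and
positive after it.

In the first range, $a<3/2$ gives (\ref{hyp}), and $E(a)\le\pi^2/2$ gives
$\lambda=(e^{2a}-1)/C_0(\pi)\le a$, hence (\ref{best}).
In the second range, $C_0(\pi)<E(a)<C_{\sqrt{3a-1}}(\pi)$.
So $\alpha$ is uniquely determined and $\alpha^2<3a-1$, while (\ref{best}) holds
with equality.
In the third range, (\ref{hyp}) holds by definition, and (\ref{best}) is the
statement $\psi(a)\ge0$.

\end{document}
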